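\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,booktabs}
\usepackage[noadjust]{cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
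\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp Euclidean Rates for Plug-and-Play\\ Nonlocal Means with Separable Data-Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) ISTA and ADMM can be made to converge with a fixed nonlocal means (NLM) denoiser, because NLM is a proximal operator for an inner product built from its own weights. Progress, however, is measured in the Euclidean norm, in which NLM is generally expansive. We determine the cost of this change of norm. Consider NLM with a hat window of radius $N$ and a Gaussian kernel on patches of $P$ pixels. Let the data-fidelity be convex, $\beta$-smooth and separable across pixels, and let the penalty satisfy $\rho>\beta/2$ for ISTA or $\rho\geqslant\beta$ for ADMM. We prove that, for all large $k$ and $N$, the worst-case Euclidean residual at iteration $k$, relative to the initial distance from a fixed point, has the exact order $k^{-1}\min\{k^{(P+2)/8},\,k^{1/4}N^{1/2},\,N\}$. The constants depend on the patch shape and on $\beta/\rho$, but not on the image or its size. The lower bound is attained by inpainting with explicit synthetic guide images. In this setting, the residual decays uniformly over all guides and windows if and only if a patch has at most five pixels. For larger patches, a small fixed tolerance takes order $N^{2/3}$ iterations in the worst case. With $3\times3$ patches, the worst-case residual over all windows grows like $k^{3/8}$.
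\end{abstract}

\section{Introduction}

Many image restoration tasks are posed as the minimization of $f+g$, where the data-fidelity $f$ measures the disagreement with the measurements and the regularizer $g$ encodes what images look like. ISTA and ADMM access $g$ only through its proximal operator. Plug-and-play (PnP) methods put a denoiser in the place of this operator \cite{venkat,sreehari}. A classical choice is nonlocal means (NLM) \cite{buades}. Once its weights have been computed from a guide image, NLM is a matrix $\W=\D^{-1}\K$, where $\K$ holds the affinities between pixels and the diagonal matrix $\D$ holds the row sums of $\K$.

Nair, Gavaskar and Chaudhury \cite{nair} showed that such a matrix is not averaged in the Euclidean norm unless it is doubly stochastic. They also showed that it is a proximal operator for the inner product $x^\top\D y$. By running ISTA and ADMM in this inner product, they obtained convergence of both the iterates and the objective, with no need to symmetrize $\W$.

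\subsection{Motivation}

The norm that makes this argument work changes with the guide image. It is not the norm in which results are judged: PSNR is Euclidean, and so is the residual $\norm{x_{k+1}-x_k}_2$ that is used to stop the iterations and that is reported in the experiments of \cite{nair}. If the denoiser is a Euclidean proximal operator, as symmetrized NLM is \cite{sreehari}, then this residual is $O(1/k)$ for ISTA, whatever the image \cite{davisyin}. Can the results of \cite{nair} be improved to a guarantee of the same kind?

For a search window of radius $N$, the two norms differ by a factor of at most $N$, so the residual of ISTA is $O(N/k)$. This says little about the regime that gives NLM its name, in which the window is large. It also leaves open whether the factor $N$ reflects the behavior of the algorithm or only the method of proof.

\subsection{Prior work}

The denoiser-induced inner product is developed in \cite{nair,gavaskar21}. For inpainting, convergence of the unmodified PnP-ISTA with kernel denoisers was proved in \cite{gavaskar20}. The closest quantitative results are \cite{athalye,sinha}. They show that, for standard least-squares problems, the update is a contraction in the induced norm. The bounds on the contraction factor in \cite{sinha} involve the spectral gap of $\W$, which can be arbitrarily small. Both papers note that the Euclidean norm of the update can exceed one. The spectral radius of the update is studied in \cite{banerjee}. Residual bounds for nonlinear denoisers, such as those in \cite{sun19,sun21}, assume averagedness in the Euclidean norm and so exclude NLM. We know of no published Euclidean rate for this problem that is uniform over guides and windows, nor of a matching lower bound.

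Our analysis borrows from two other areas. The first is kernel regression, where a covering argument shows that one application of a kernel smoother is bounded independently of the design \cite{devroye}. The second is the theory of Schr\"odinger semigroups, which can be contractive on $L^2(\RR^d)$ and yet grow on $L^\infty(\RR^d)$ \cite{simon,daviessimon}. Ouhabaz \cite{ouhabaz} bounded this growth by $(t\log t)^{d/4}$, and Vogt \cite{vogt} removed the logarithm. Our estimate of $\norm{\W^k}_2$ is a discrete relative of these results and uses their method of exponential weights. The residual of a nonlinear iteration needs further ideas, as does the lower bound.

\subsection{Contribution}

We study the NLM kernel of \cite{nair}, with patches of $P$ pixels and a fixed guide. All our results are expressed through
\begin{equation}
\label{eq:Gamma}
\Gamma(k,N)=\min\big\{k^{(P+2)/8},\ k^{1/4}N^{1/2},\ N\big\}.
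\end{equation}

\begin{enumerate}
\item Theorem~\ref{thm:upper} bounds the Euclidean error after $k$ iterations by $O(\Gamma)$ times the initial error, and the residual by $O(\Gamma/k)$ times the initial error. It holds for every separable, convex and $\beta$-smooth data-fidelity, with $\rho>\beta/2$ for ISTA and $\rho\geqslant\beta$ for ADMM.

\item Theorem~\ref{thm:lower} shows that both bounds are attained by inpainting, up to constants, for every patch shape and all large $k$ and $N$. The examples are images with overlapping patches, and they work for both algorithms.

\item Corollary~\ref{cor:threshold} deduces that, for this class of problems, the residual decays uniformly over guides and windows exactly when $P\leqslant5$. Proposition~\ref{prop:nonsep} shows that separability cannot be dropped from Theorem~\ref{thm:upper}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the denoiser and the algorithms. The results are presented in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

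\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

An image on a finite rectangle $\Omega\subset\ZZ^2$ with $n$ pixels is a vector in $\RR^n$. Pixel $i$ has position $s_i\in\Omega$. We write $\one$ for the all-ones vector and $\one_{\cA}$ for the indicator of a set of pixels $\cA$. Products, powers, absolute values, maxima and inequalities of vectors are entrywise. For a positive diagonal matrix $\bH$, we put $\inner{x}{y}_{\bH}=x^\top\bH y$ and denote the induced norm by $\norm{\cdot}_{\bH}$. The Euclidean norm is $\norm{\cdot}_2$. The same symbols denote operator norms. We write $a\asymp b$ if $a/b$ lies between two positive constants.

\subsection{Basic Definitions}

A \emph{patch shape} is a set $\cP\subset\ZZ^2$ of $P$ points that contains the origin. A \emph{guide} is a real-valued function on $\ZZ^2$; this allows any padding at the boundary of $\Omega$. The patch $\zeta_i\in\RR^P$ lists the values of the guide on $s_i+\cP$.

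\begin{definition}
Let $N\geqslant1$ be an integer and let $\sigma>0$. The NLM denoiser is $\W=\D^{-1}\K$, where
\begin{equation*}
K_{ij}=\Lambda\Big(\frac{s_i-s_j}{N}\Big)\exp\Big(-\frac{\norm{\zeta_i-\zeta_j}_2^2}{2\sigma^2}\Big),
\end{equation*}
$\Lambda(t_1,t_2)=(1-|t_1|)_+(1-|t_2|)_+$, and $\D$ is diagonal with entries $D_i=\sum_jK_{ij}$. We call $D_i$ the degree of pixel $i$, and we put $\bL=\I-\W$ and $d=P+2$.
\end{definition}

We use the following facts from \cite{nair}. The matrix $\K$ is positive definite, and $\W$ is self-adjoint for $\inner{\cdot}{\cdot}_{\D}$ with eigenvalues in $(0,1]$. For this inner product, $\W$ is the proximal operator of $g(x)=\frac12\inner{x}{(\W^{-1}-\I)x}_{\D}$. Since $1\leqslant D_i\leqslant N^2$, we also have
\begin{equation}
\label{eq:equiv}
\norm{x}_2\leqslant\norm{x}_{\D}\leqslant N\norm{x}_2.
\end{equation}

\begin{definition}
A data-fidelity is \emph{separable} if $f(x)=\sum_if_i(x_i)$. A differentiable $f$ is \emph{$\beta$-smooth} for $\inner{\cdot}{\cdot}_{\bH}$ if its gradient for this inner product is $\beta$-Lipschitz in $\norm{\cdot}_{\bH}$.
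\end{definition}

For separable $f$, smoothness means that each $f_i'/H_{ii}$ is $\beta$-Lipschitz. In \emph{inpainting}, $f_i(t)=\frac12(t-m_i)^2$ at a pixel with measured value $m_i$, and $f_i=0$ at a missing pixel. This $f$ is $1$-smooth for both $\bH=\I$ and $\bH=\D$. Pixelwise Huber and logistic losses are further examples.

\subsection{Algorithms}

Fix $\rho>0$ and $\bH\in\{\I,\D\}$, and take gradients and proximal operators with respect to $\inner{\cdot}{\cdot}_{\bH}$. The choice $\bH=\D$ gives the algorithms of \cite{nair}, and $\bH=\I$ gives the usual ones. Both PnP-ISTA and PnP-ADMM are iterations $v_{k+1}=T(v_k)$, with
\begin{align*}
T_{\mathrm{ISTA}}&=\W\circ(\I-\rho^{-1}\nabla f),\\
T_{\mathrm{ADMM}}&=\tfrac12\I+\tfrac12(2\prox_{\rho^{-1}f}-\I)\circ(2\W-\I).
\end{align*}
For ISTA, $v_k$ is the current image. For ADMM, it is the sum of the current image and the scaled multiplier, and the image is $\W v_k$ \cite{nair}. We call $v_{k+1}-v_k$ the \emph{residual}.

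\begin{definition}
The operator $T$ is \emph{admissible} if $f$ is separable, convex and $\beta$-smooth, and either $T=T_{\mathrm{ISTA}}$ with $\rho>\beta/2$, or $T=T_{\mathrm{ADMM}}$ with $\rho\geqslant\beta$.
\end{definition}

For separable $f$, the algorithms with $\bH=\I$ are those with $\bH=\D$ applied to $\sum_iD_if_i(x_i)$, so the convergence theorems of \cite{nair} cover both. If $N\geqslant2$, then $\K$ is irreducible and $g$ vanishes only on constant images. For inpainting with at least one measured pixel, the objective is then a strictly convex quadratic, and $T$ has exactly one fixed point.

\section{Convergence Analysis}
\label{sec:main}

We state and discuss the results here and prove them in Section~\ref{sec:proofs}. The first one says what can be guaranteed in the Euclidean norm.

\begin{theorem}
\label{thm:upper}
Let $T$ be admissible, $v^*\in\fix(T)$ and $v_0\in\RR^n$. Then, for all $k\geqslant1$,
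\begin{align}
\norm{v_k-v^*}_2&\leqslant C\,\Gamma(k,N)\,\norm{v_0-v^*}_2,\label{eq:uperr}\\
\norm{v_{k+1}-v_k}_2&\leqslant C\,\frac{\Gamma(k,N)}{k}\,\norm{v_0-v^*}_2.\label{eq:upres}
\end{align}
The constant $C$ depends only on $P$ and, for ISTA, on $\beta/\rho$.
\end{theorem}

Nothing is assumed about the guide, the bandwidth, the image size or the spectral gap, and $f$ need not be quadratic or strongly convex. The case $f=0$, $k=1$ gives $\norm{\W}_2\leqslant C$, so the same bounds hold for the images $\W v_k$ produced by ADMM.

The proof extends the idea of changing the inner product. The inner product of \cite{nair} makes $\W$ averaged for all time. For a given $k$, we build one in which $\W$ is averaged up to an error of $1/k$ per step, which is harmless over $k$ steps. In return, passing from the Euclidean norm to the new norm and back costs a factor $\Gamma(k,N)$ rather than $N$.

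The next theorem shows that no other argument can do better.

\begin{theorem}
\label{thm:lower}
For every patch shape, there are $c>0$ and $n_0$ with the following property. Let $k,N\geqslant n_0$ and $\rho,\sigma>0$, and choose either algorithm and either $\bH$. Then there are a domain, a guide, an inpainting mask and an initialization $v_0\neq v^*$ such that
\begin{align*}
\norm{v_k-v^*}_2&\geqslant c\,\Gamma(k,N)\,\norm{v_0-v^*}_2,\\
\norm{v_{k+1}-v_k}_2&\geqslant c\,\frac{\Gamma(k,N)}{k}\,\norm{v_0-v^*}_2,
\end{align*}
where $v^*$ is the unique fixed point of $T$.
\end{theorem}

To combine the two theorems, fix the patch shape, the algorithm, the choice of $\bH$, the value $\beta=1$ and an admissible $\rho$. Let $\mathsf{R}(k,N)$ be the supremum of $\norm{v_{k+1}-v_k}_2/\norm{v_0-v^*}_2$ over all domains, guides, separable convex $1$-smooth data-fidelities, fixed points and initializations. Then $\mathsf{R}(k,N)\asymp\Gamma(k,N)/k$ for $k,N\geqslant n_0$.

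\begin{corollary}
\label{cor:threshold}
With $\mathsf{R}$ as above, the following hold.
\begin{enumerate}[(a)]
\item For large $k$, $\sup_N\mathsf{R}(k,N)\asymp k^{(P-6)/8}$. This tends to zero if and only if $P\leqslant5$.
\item If $P\geqslant7$, then $\sup_k\mathsf{R}(k,N)\asymp N^{1/2-3/P}$ for large $N$.
\item Fix a sufficiently small $\varepsilon>0$, and let $k_\varepsilon(N)$ be the least positive integer from which on $\mathsf{R}(k,N)\leqslant\varepsilon$. As $N\to\infty$, it stays bounded if $P\leqslant5$, whereas $k_\varepsilon(N)\asymp N^{2/3}$ if $P\geqslant6$.
\end{enumerate}
\end{corollary}

In particular, the uniform $1/k$ rate of ISTA with symmetrized NLM is lost for every patch shape when the symmetrization is skipped. This does not conflict with \cite{nair}. Each individual run converges, and the worst image depends on $k$.

Theorem~\ref{thm:upper} rests on the fact that only the denoiser moves information between pixels. If $f$ may do so as well, then the bound $O(N/k)$, which follows for ISTA with $\bH=\D$ from \eqref{eq:equiv} and \cite{davisyin}, is the best possible.

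\begin{proposition}
\label{prop:nonsep}
For every patch shape, there are $c>0$ and $n_0$ with the following property. Let $\bH=\D$, $\rho>0$, $k\geqslant1$ and $N\geqslant n_0$. Then there are a guide, a non-separable convex quadratic $f$ that is $\rho$-smooth, a fixed point $v^*$ of $T_{\mathrm{ISTA}}$ and $v_0\neq v^*$ such that
\begin{equation*}
\norm{v_{k+1}-v_k}_2\geqslant c\,(N/k)\,\norm{v_0-v^*}_2.
\end{equation*}
\end{proposition}

We end with the limits of these results. They concern the worst case, and we make no claim about typical photographs. We do not track how the constants depend on the patch. The upper bound does not cover ADMM with $\rho<\beta$. Nor does it cover the two experiments of \cite{nair} as they stand, since the superresolution loss is not separable and the despeckling loss is not globally smooth.

\section{Examples}
\label{sec:examples}

\subsection{Common patch shapes}

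Table~\ref{tab:rates} evaluates our formulas for several patches; it contains no experimental data. The case $P=1$ is the bilateral filter with a hat window. Every square patch of side three or more lies above the threshold.

\begin{table}[t]
\centering
\caption{Exact orders of the worst-case Euclidean residual.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Patch & $P$ & $\sup_N\mathsf{R}$ & $\sup_k\mathsf{R}$ & $k_\varepsilon(N)$\\
\midrule
Single pixel & $1$ & $k^{-5/8}$ & $1$ & $1$\\
$2\times2$ & $4$ & $k^{-1/4}$ & $1$ & $1$\\
Cross & $5$ & $k^{-1/8}$ & $1$ & $1$\\
$2\times3$ & $6$ & $1$ & $1$ & $N^{2/3}$\\
$3\times3$ & $9$ & $k^{3/8}$ & $N^{1/6}$ & $N^{2/3}$\\
$5\times5$ & $25$ & $k^{19/8}$ & $N^{19/50}$ & $N^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The extremal image}

Here is an informal account of \eqref{eq:Gamma}. A group of $\sqrt V$ nearby pixels with identical patches, which we call the reservoir, has total degree of order $V$. So do $V$ pixels of bounded degree, which we call the bulk. The denoiser preserves the degree-weighted mean. If it mixes the two sets, an error of unit height on the reservoir therefore becomes an error of comparable height on the bulk. The Euclidean norm grows from $V^{1/4}$ to $V^{1/2}$, a gain of $V^{1/4}$.

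Three constraints limit $V$. First, the error diffuses a distance of about $\sqrt k$ in the $d$-dimensional space of positions and patches, so $V$ is at most of order $k^{d/2}$. Second, only about $kN^2$ pixels lie within this distance. Third, the reservoir must fit in one window, so $\sqrt V$ is at most of order $N^2$. The fourth roots of these three bounds on $V$ are the terms of \eqref{eq:Gamma}.

The difficulty is that the reservoir occupies a single point of this space, and a uniform bulk drains it too slowly. We add a comb of denser channels. They are wide enough to carry the flow, yet their total degree is only $O(V)$.

\section{Conclusion}
\label{sec:conclusion}

We found the exact worst-case order of the Euclidean error and residual of PnP-ISTA ($\rho>\beta/2$) and PnP-ADMM ($\rho\geqslant\beta$), for a fixed NLM denoiser and separable, convex, $\beta$-smooth data-fidelity. For this class, convergence in the denoiser-induced norm can be upgraded to uniform decay of the Euclidean residual only when a patch has at most five pixels. The corresponding rates for a fixed blur, and for ADMM with a nonsmooth data-fidelity, are not settled here.

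\section{Appendix}
\label{sec:proofs}

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on the patch shape and, in the upper bound for ISTA, on $\beta/\rho$. In the proof of Theorem~\ref{thm:upper}, the shape enters only through $P$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $k\geqslant1$ and put
\begin{equation*}
\epsilon=1/k,\qquad q=9/5,\qquad\Gamma=\Gamma(k,N).
\end{equation*}
For a positive vector $\omega$, let $\inner{u}{v}_\omega=\sum_iD_i\omega_iu_iv_i$, with norm $\norm{\cdot}_\omega$. The first lemma constructs the weight. Its first step is the exponential weight method used in \cite{vogt}; for Markov chains, see \cite{hebisch}.

\begin{lemma}
\label{lem:weight}
There is a positive vector $\omega$ such that, for all $v$,
\begin{align}
\W\omega^q&\leqslant(1+\epsilon)\,\omega^q,\label{eq:super}\\
\norm{\W v}_\omega&\leqslant C\,\Gamma\,\norm{v}_2,\label{eq:in}\\
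\textstyle\sum_{t=0}^k\norm{\W^tv}_2^2&\leqslant Ck\,\norm{v}_\omega^2.\label{eq:out}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $\Gamma=N$, take $\omega=\one$ and use \eqref{eq:equiv}. Otherwise, $\Gamma=V^{1/4}$ with $V=\min\{k^{d/2},kN^2\}$.

Let $\xi_i=(s_i/N,\zeta_i/\sigma)\in\RR^d$ and $r_{ij}=\norm{\xi_i-\xi_j}_2$, so that $K_{ij}\leqslant Ce^{-2r_{ij}}$. Partition $\RR^d$ into cubes of side $1/2$. A \emph{cell} is a nonempty set $S$ consisting of the pixels whose $\xi_i$ lie in one cube. Within a cell $K_{ij}\geqslant c$, and so $D_i\geqslant c|S|$ for $i\in S$. For $\xi\in\RR^d$ and $0<\alpha\leqslant1$, it follows that
\begin{equation}
\label{eq:volume}
\sum_j\frac{e^{-\alpha\norm{\xi_j-\xi}_2}}{D_j}\leqslant C\min\{\alpha^{-d},N^2\alpha^{-2}\}.
\end{equation}
For the first bound, sum cell by cell. For the second, use $D_j\geqslant1$ and sum over the distinct positions $s_j\in\ZZ^2$.

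\emph{Step 1: exponential weights.} Fix a cell $S$ and a pixel $j_0\in S$. Let $\varphi_i=\theta r_{ij_0}$ with $0<\theta\leqslant1$, and let $\boldsymbol\Phi=\mathrm{diag}(e^{\varphi})$. Then $\boldsymbol\Phi\W\boldsymbol\Phi^{-1}=\W+\mathbf A+\mathbf E$, where
\begin{align*}
A_{ij}&=W_{ij}\sinh(\varphi_i-\varphi_j),\\
E_{ij}&=W_{ij}\big(\cosh(\varphi_i-\varphi_j)-1\big).
\end{align*}
We have $|A_{ij}|\leqslant\theta W_{ij}e^{r_{ij}}$ and $|E_{ij}|\leqslant\theta^2W_{ij}e^{r_{ij}}$. The $\D$-norm of the matrix $(W_{ij}e^{r_{ij}})$ is at most the Euclidean norm of $(Ce^{-r_{ij}}/\sqrt{D_iD_j})$. The latter is bounded by a constant, by the Schur test with the vector $(D_j^{-1/2})$ and \eqref{eq:volume}. Hence $\norm{\mathbf A}_{\D}\leqslant C\theta$ and $\norm{\mathbf E}_{\D}\leqslant C\theta^2$.

Now $\inner{v}{\mathbf Av}_{\D}=0$ by antisymmetry. Also, $\norm{\W v}_{\D}^2\leqslant\norm{v}_{\D}^2-\norm{\bL v}_{\D}^2$, because the spectrum of $\W$ lies in $[0,1]$. Therefore
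\begin{align*}
\norm{(\W+\mathbf A)v}_{\D}^2
&=\norm{\W v}_{\D}^2-2\inner{\bL v}{\mathbf Av}_{\D}+\norm{\mathbf Av}_{\D}^2\\
&\leqslant\norm{v}_{\D}^2+2\norm{\mathbf Av}_{\D}^2.
\end{align*}
So $\norm{\boldsymbol\Phi\W\boldsymbol\Phi^{-1}}_{\D}\leqslant1+C\theta^2$. We take $\theta=c/\sqrt k$, with $c$ so small that this is at most $1+\epsilon/2$. By \eqref{eq:volume},
\begin{equation*}
\norm{\boldsymbol\Phi\W\one_S}_{\D}^2=\sum_i\frac{e^{2\varphi_i}(\K\one_S)_i^2}{D_i}\leqslant C|S|^2.
\end{equation*}
For $t\geqslant1$, the vector $p=\W^t\one_S$ thus satisfies $0\leqslant p\leqslant\one$ and $\norm{\boldsymbol\Phi p}_{\D}\leqslant C|S|(1+\epsilon/2)^t$.

\emph{Step 2: the weight.} Let $\delta_i=1/D_i$. We use self-adjointness, the inequality $p_i\leqslant p_i^{2-q}$, H\"older's inequality and \eqref{eq:volume}, in that order:
\begin{align*}
c|S|\sum_{i\in S}(\W^t\delta^q)_i
&\leqslant\inner{\one_S}{\W^t\delta^q}_{\D}=\sum_iD_i^{1-q}p_i\\
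&\leqslant\sum_i\big(D_ip_i^2e^{2\varphi_i}\big)^{1-\frac q2}\Big(\frac{e^{-2\varphi_i/9}}{D_i}\Big)^{\frac q2}\\
&\leqslant C\norm{\boldsymbol\Phi p}_{\D}^{2-q}\,V^{q/2}.
\end{align*}
Consequently,
\begin{equation}
\label{eq:moment}
\sum_{i\in S}(\W^t\delta^q)_i\leqslant C|S|^{1-q}V^{q/2}(1+\epsilon/2)^t.
\end{equation}
This also holds for $t=0$, since $D_i\geqslant c|S|$. Define $\omega$ by
\begin{equation*}
\omega^q=\epsilon\sum_{t=0}^\infty(1+\epsilon)^{-t}\,\W^t\delta^q.
\end{equation*}
Shifting the index gives \eqref{eq:super}. Summing \eqref{eq:moment} gives $\sum_{i\in S}\omega_i^q\leqslant C|S|^{1-q}V^{q/2}$. By H\"older's inequality, $\sum_{i\in S}\omega_i\leqslant C\sqrt V$ for every cell, and so $\K\omega\leqslant C\sqrt V\,\one$. Jensen's inequality now yields \eqref{eq:in}:
\begin{equation*}
\norm{\W v}_\omega^2\leqslant\sum_{i,j}\omega_iK_{ij}v_j^2\leqslant C\sqrt V\,\norm{v}_2^2.
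\end{equation*}
Finally, $\norm{\W^tv}_2^2\leqslant\inner{\delta}{\W^tv^2}_{\D}=\inner{\W^t\delta}{v^2}_{\D}$. By Jensen's inequality and $(1+\epsilon)^k\leqslant e$,
\begin{equation*}
\frac1{k+1}\sum_{t=0}^k\W^t\delta\leqslant\Big(\frac1{k+1}\sum_{t=0}^k\W^t\delta^q\Big)^{1/q}\leqslant e\,\omega.
\end{equation*}
This proves \eqref{eq:out}.
\end{IEEEproof}

The denoiser is not self-adjoint for $\inner{\cdot}{\cdot}_\omega$. The next lemma provides a substitute. It writes $\W$ as a product of two conditional expectations, as in the theory of the two-component Gibbs sampler \cite{liu}. The gain comes from taking a concave power of the almost superharmonic vector $\omega^q$, a device familiar from Hardy inequalities.

\begin{lemma}
\label{lem:sector}
If $\omega>0$ satisfies \eqref{eq:super}, then there is a nonnegative quadratic form $\cQ$ such that, for all $u$ and $v$,
\begin{align}
\norm{\W u}_\omega^2+\cQ(u)&\leqslant(1+\epsilon)\norm{u}_\omega^2,\label{eq:diss}\\
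\norm{\bL u}_\omega^2&\leqslant\tfrac{20}{7}\cQ(u),\label{eq:avg}\\
|\inner{\bL u}{v}_\omega|&\leqslant4\sqrt{\cQ(u)\cQ(v)}.\label{eq:sector}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $z=(z',z'')\in\RR^2\times\RR^P$, let $b(z)$ equal $(2/\pi)^{P/4}e^{-\norm{z''}_2^2}$ if $z'\in[0,1]^2$, and zero otherwise. With $\xi_i$ as above and $b_i(z)=b(z-\xi_i)$, we have $K_{ij}=\int b_ib_j\,dz$. Put $B=\sum_jb_j$. Let $\EE$ denote integration over pairs $(i,z)$ against the finite measure $b_i(z)B(z)\,dz$. Pixel $i$ has mass $D_i$. Regarding a vector $u$ as a function of $i$, we have
\begin{equation*}
\hat u:=\EE[u\mid z]=\frac{\sum_jb_ju_j}{B},\qquad\EE[\hat u\mid i]=(\W u)_i.
\end{equation*}
Let $\nu=\EE[\omega^q\mid z]^{1/q}$. Then \eqref{eq:super} reads $\EE[\nu^q\mid i]\leqslant(1+\epsilon)\omega^q$. For $x,y>0$, define
\begin{equation*}
\Psi(x,y)=x-y+q^{-1}x^{1-q}(y^q-x^q).
\end{equation*}
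Taylor's theorem for $y\mapsto y^q$ gives
\begin{equation}
\label{eq:taylor}
\Psi(x,y)\geqslant\frac{2(x-y)^2}{5\,x^{4/5}\max\{x,y\}^{1/5}}.
\end{equation}
We set
\begin{equation*}
\cQ(u)=\EE\big[\nu(u-\hat u)^2+\Psi(\omega,\nu)u^2+\Psi(\nu,\omega)\hat u^2\big].
\end{equation*}
Conditioning on $z$, $i$ and $z$, respectively, we find
\begin{align*}
\EE[\nu(u-\hat u)^2]&=\EE[\nu u^2]-\EE[\nu\hat u^2],\\
\EE[\Psi(\omega,\nu)u^2]&\leqslant(1+\epsilon)\EE[\omega u^2]-\EE[\nu u^2],\\
\EE[\Psi(\nu,\omega)\hat u^2]&=\EE[\nu\hat u^2]-\EE[\omega\hat u^2].
\end{align*}
Adding these and using $\EE[\omega\hat u^2]\geqslant\norm{\W u}_\omega^2$ gives \eqref{eq:diss}.

Let $M=\max\{\omega,\nu\}$. We claim that
\begin{equation}
\label{eq:max}
\EE[M(u-\hat u)^2]\leqslant\tfrac{20}{7}\cQ(u).
\end{equation}
We compare the integrands. Where $\nu\geqslant\omega$, the comparison is immediate. Suppose that $\nu=s\omega$ with $s<1$. By Cauchy--Schwarz, $u^2+s^{-4/5}\hat u^2\geqslant(u-\hat u)^2/(1+s^{4/5})$. By \eqref{eq:taylor}, the integrand of $\cQ(u)$ is therefore at least
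\begin{equation*}
\Big(s+\frac{2(1-s)^2}{5(1+s^{4/5})}\Big)\,\omega\,(u-\hat u)^2.
\end{equation*}
The first factor is at least $7/20$. Indeed, the tangent at $s=1/32$ gives $1+s^{4/5}\leqslant\frac{81}{80}+\frac85s$, and
\begin{equation*}
\big(s-\tfrac7{20}\big)\big(\tfrac{81}{80}+\tfrac85s\big)+\tfrac25(1-s)^2=2s^2-\tfrac{139}{400}s+\tfrac{73}{1600}
\end{equation*}
has negative discriminant. This proves \eqref{eq:max}. Since $\bL u=\EE[u-\hat u\mid i]$, we obtain \eqref{eq:avg}.

Next, $\inner{\bL u}{v}_\omega=\EE[(u-\hat u)(\omega v-\nu\hat v)]$, because $\nu\hat v$ depends only on $z$. Write $\omega v-\nu\hat v=\nu(v-\hat v)+(\omega-\nu)v$. By \eqref{eq:taylor},
\begin{equation*}
(\omega v-\nu\hat v)^2/M\leqslant2\nu(v-\hat v)^2+5\Psi(\omega,\nu)v^2,
\end{equation*}
and the right side integrates to at most $5\cQ(v)$. Now \eqref{eq:sector} follows from Cauchy--Schwarz and \eqref{eq:max}, as $100/7<16$.
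\end{IEEEproof}

We treat the two algorithms together by means of the map
\begin{equation}
\label{eq:U}
U(u)=\W u-G(\J u),\qquad\J=\W-\tau\bL.
\end{equation}
Here $G(r)=(G_i(r_i))_i$, and each $G_i$ is nondecreasing and $\ell$-Lipschitz.
\begin{itemize}
\item For ISTA, take $\tau=0$, $G=\rho^{-1}\nabla f$ and $\ell=\beta/\rho<2$. The vectors $u_t=v_t-G(v_t)$ satisfy $u_{t+1}=U(u_t)$ and $v_{t+1}=\W u_t$.
\item For ADMM, take $\tau=1$, $G=\I-\prox_{\rho^{-1}f}$ and $\ell=\beta/(\beta+\rho)\leqslant1/2$. Then $U=T$, and we put $u_t=v_t$.
\end{itemize}
In both cases, $v^*$ gives a fixed point $u^*$ of $U$. Replacing $u$ by $u-u^*$ and $G(r)$ by $G(r+\J u^*)-G(\J u^*)$, we may assume that $u^*=0$ and $G(0)=0$. The next lemma is a discrete form of the energy argument behind the smoothing effect of gradient flows \cite{brezis}.

\begin{lemma}
\label{lem:smooth}
For every $u_0$ and $1\leqslant m\leqslant k$, the iterates $u_t=U^t(u_0)$ satisfy $\norm{u_{m+1}-u_m}_\omega\leqslant C\norm{u_0}_\omega/m$.
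\end{lemma}

\begin{IEEEproof}
We drop the subscript $\omega$. Given $u$ and $u'$, put $w=u-u'$, $\gamma=G(\J u)-G(\J u')$ and $p=\inner{\gamma}{\J w}$. Working entrywise, we see that $\norm{\gamma}^2\leqslant\ell p$. Since $\W w=\J w+\tau\bL w$, we get from \eqref{eq:diss} and \eqref{eq:avg} that
\begin{align}
\norm{U(u)-U(u')}^2
&\leqslant(1+\epsilon)\norm{w}^2-\cQ(w)-(2-\ell)p\notag\\
&\qquad+2\tau\sqrt{\tfrac{20}{7}\ell\,p\,\cQ(w)}\notag\\
&\leqslant(1+\epsilon)\norm{w}^2-c\,(\cQ(w)+p).\label{eq:onestep}
\end{align}
For $\tau=1$, the last step uses $\frac{20}7\ell\leqslant\frac{10}7<\frac32\leqslant2-\ell$.

The convex function $F(r)=\sum_iD_i\omega_i\int_0^{r_i}G_i$ has gradient $G$ and satisfies $0\leqslant F(r)\leqslant\inner{G(r)}{r}$. Put
\begin{gather*}
F_t=F(\J u_t),\qquad g_t=G(\J u_t),\qquad\eta_t=u_{t+1}-u_t,\\
a_t=\norm{\eta_t}^2,\qquad p_t=\inner{g_{t+1}-g_t}{\J\eta_t},
\end{gather*}
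and let $E_t=\cQ(\eta_t)+p_t$ and $\Sigma=\sum_{t=1}^mta_t$. Apply \eqref{eq:onestep} to the pairs $(u_t,0)$ and $(u_{t+1},u_t)$. The second gives
\begin{equation}
\label{eq:at}
cE_t\leqslant(1+\epsilon)a_t-a_{t+1}.
\end{equation}
Since $m\epsilon\leqslant1$ and $a_0\leqslant C\norm{u_0}^2$, summing the two families of inequalities gives
\begin{equation}
\label{eq:sum0}
\sum_{t=0}^m\big(\cQ(u_t)+F_t+E_t\big)\leqslant C\norm{u_0}^2.
\end{equation}
Summing \eqref{eq:at} with weights $t^2$ gives
\begin{equation}
\label{eq:sum2}
c\sum_{t=1}^mt^2E_t\leqslant\sum_{t=1}^m\big((1+\epsilon)t^2-(t-1)^2\big)a_t\leqslant3\Sigma.
\end{equation}

Now pair the identity $\eta_t=-\bL u_t-g_t$ with $\J\eta_t$. Using $\J=\I-(1+\tau)\bL$, Lemma~\ref{lem:sector} and the convexity of $F$, we have
\begin{align*}
\inner{\eta_t}{\J\eta_t}&\geqslant a_t-8\cQ(\eta_t),\\
-\inner{\bL u_t}{\J\eta_t}&\leqslant10\sqrt{\cQ(u_t)\cQ(\eta_t)},\\
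-\inner{g_t}{\J\eta_t}&=p_t-\inner{g_{t+1}}{\J\eta_t}\leqslant p_t+F_t-F_{t+1}.
\end{align*}
Hence $a_t\leqslant10\sqrt{\cQ(u_t)E_t}+8E_t+F_t-F_{t+1}$. Multiply by $t$ and sum over $1\leqslant t\leqslant m$, noting that $\sum t(F_t-F_{t+1})\leqslant\sum F_t$. By Cauchy--Schwarz, \eqref{eq:sum0} and \eqref{eq:sum2},
\begin{equation*}
\Sigma\leqslant C\norm{u_0}\sqrt\Sigma+C\norm{u_0}^2,
\end{equation*}
so $\Sigma\leqslant C\norm{u_0}^2$. By \eqref{eq:at}, $a_m\leqslant e\,a_t$ for $t\leqslant m$. Thus $m^2a_m\leqslant2e\Sigma$, which proves the lemma.
\end{IEEEproof}

We now prove the theorem in three steps.

\emph{Step 1: powers of the denoiser.} We claim that
\begin{equation}
\label{eq:back}
\norm{\W^sv}_2\leqslant C\sqrt{k/(s+1)}\,\norm{v}_\omega\qquad(0\leqslant s\leqslant k).
\end{equation}
For $s\leqslant1$, this follows from \eqref{eq:out}. For $s\geqslant2$, let $m=\lfloor s/2\rfloor$. By \eqref{eq:out}, some $t\in[m,s]$ satisfies $\norm{\W^tv}_2\leqslant C\sqrt{k/s}\,\norm{v}_\omega$. By \eqref{eq:out} again and Lemma~\ref{lem:smooth} with $G=0$,
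\begin{align*}
\norm{\W^tv-\W^sv}_2&\leqslant\sum_{j=0}^{s}\norm{\W^j\W^m\bL v}_2\\
&\leqslant C\sqrt{sk}\,\norm{\W^m\bL v}_\omega\leqslant C\sqrt{k/s}\,\norm{v}_\omega.
\end{align*}
This proves \eqref{eq:back}. Taking $s=k-1$ and using \eqref{eq:in}, we get $\norm{\W^k}_2\leqslant C\Gamma$. Since $k$ was arbitrary and $\Gamma(k,N)$ is nondecreasing in $k$,
\begin{equation}
\label{eq:powers}
\norm{\W}_2\leqslant C,\qquad\norm{\W^s}_2\leqslant C\Gamma\quad(0\leqslant s\leqslant k).
\end{equation}

\emph{Step 2: the error.} With $w=u-u'$, we have
\begin{equation*}
|U(u)-U(u')|\leqslant\max\{\W|w|,\ |w|/2\}.
\end{equation*}
For $\tau=0$, this holds because each map $r\mapsto r-G_i(r)$ is $1$-Lipschitz. For $\tau=1$, entry $i$ of the difference is $(1-2\alpha_i)(\W w)_i+\alpha_iw_i$, where $\alpha_i\in[0,1/2]$ is a difference quotient of $G_i$.

Let $\Z_s=\sum_{j=0}^s2^{-j}\W^{s-j}$. Entrywise, $\Z_{s+1}\geqslant\W\Z_s$ and $\Z_{s+1}\geqslant\Z_s/2$. By induction,
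\begin{equation}
\label{eq:dom}
|U^s(u)-U^s(u')|\leqslant\Z_s|u-u'|.
\end{equation}
By \eqref{eq:powers}, $U^s$ is $C\Gamma$-Lipschitz in the Euclidean norm for $s\leqslant k$. In particular, $\norm{u_s}_2\leqslant C\Gamma\norm{u_0}_2$.

\emph{Step 3: the residual.} Let $k\geqslant3$, $m=\lfloor k/3\rfloor$ and $s=k-2m$. By \eqref{eq:dom}, $|u_m|\leqslant\Z_{m-1}\W|u_0|+2^{-m}|u_0|$. Clipping the entries of $u_m$ gives a vector $u'$ with
\begin{equation*}
|u'|\leqslant\Z_{m-1}\W|u_0|,\qquad|u_m-u'|\leqslant2^{-m}|u_0|.
\end{equation*}
By \eqref{eq:diss}, $\norm{\Z_{m-1}}_\omega\leqslant C$, so \eqref{eq:in} gives $\norm{u'}_\omega\leqslant C\Gamma\norm{u_0}_2$. By Lemma~\ref{lem:smooth}, the vector $\eta=U^{m+1}(u')-U^m(u')$ satisfies $\norm{\eta}_\omega\leqslant C\Gamma\norm{u_0}_2/k$. Next, $k\leqslant3(s+1)\leqslant3(s-j+1)(j+1)$ for $0\leqslant j\leqslant s$. Hence \eqref{eq:dom} and \eqref{eq:back} give
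\begin{align*}
\norm{U^{s+m+1}(u')-U^{s+m}(u')}_2&\leqslant\norm{\Z_s|\eta|}_2\\
&\leqslant C\sum_{j\geqslant0}2^{-j}\sqrt{j+1}\,\norm{\eta}_\omega.
\end{align*}
By Step 2, replacing $u'$ with $u_m$ changes the left side by at most $C\Gamma2^{-m}\norm{u_0}_2$. Since $2^{-m}\leqslant C/k$, we conclude that $\norm{u_{k+1}-u_k}_2\leqslant C\Gamma\norm{u_0}_2/k$.

For ADMM, these are the required bounds. For ISTA, apply them at $k-1$, and use $v_k=\W u_{k-1}$, $\norm{\W}_2\leqslant C$ and $\norm{u_0-u^*}_2\leqslant\norm{v_0-v^*}_2$. In both cases, \eqref{eq:upres} for $k\leqslant3$ follows from \eqref{eq:uperr} and the triangle inequality. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

After rescaling the guide, we may take $\sigma=1$. Fix an integer $r\geqslant0$ with $\cP\subset[-r,r]^2$. We first deal with the overlap between patches.

\begin{lemma}
\label{lem:stamp}
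Let $\cM\subset(3r+1)\ZZ^2$ be a finite set of marked pixels, each with a prescribed patch. Let $\Omega$ contain $\cM$ and at least one other pixel. There are guides, indexed by $\lambda$, that have the prescribed patches and for which $\K$ converges as $\lambda\to\infty$. In the limit, all entries between marked and unmarked pixels are zero.
\end{lemma}

\begin{IEEEproof}
The sets $s+\cP$, $s\in\cM$, are disjoint. Write the prescribed values on them and the value $\lambda$ everywhere else. We check that the patch of each unmarked pixel $t$ contains $\lambda$. This is clear if $t$ lies in none of the sets, since $0\in\cP$. If $t\in s+\cP$, then $t+\cP$ differs from $s+\cP$, has the same size, and meets none of the other sets. So it contains a point with value $\lambda$. The entries between marked and unmarked pixels therefore tend to zero. The remaining entries converge because each squared patch distance is a nonnegative polynomial in $\lambda$.
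\end{IEEEproof}

Let the missing pixels be exactly the marked ones. Then $T$ is affine, and $v_t-v^*$ evolves by its linear part. As $\lambda\to\infty$, this linear part converges to a block-diagonal matrix. Since $f_i=0$ on $\cM$, the marked block is the NLM matrix formed from the marked pixels alone. This holds for both algorithms, both choices of $\bH$ and every $\rho$.

From now on, $\K$, $\D$, $\W$ and $\bL$ refer to the marked pixels alone. By continuity, it suffices to choose $\cM$, its patches and a nonempty set $\cA\subset\cM$ so that
\begin{equation}
\label{eq:goal}
\min\big\{\norm{\W^k\one_{\cA}}_2,\ k\norm{\W^k\bL\one_{\cA}}_2\big\}\geqslant c\,\Gamma(k,N)\norm{\one_{\cA}}_2.
\end{equation}
We can then take $v_0=v^*+\one_{\cA}$ and a large finite $\lambda$.

\emph{Step 1: parameters.} Let $\kappa\in(0,1)$ be a small constant, to be fixed at the end. Until then, $C$ and $c$ do not depend on $\kappa$. Put $X=(\kappa k)^{1/4}$ and $Y=\kappa N$, and take $n_0$ so large that $X\geqslant2$, $Y\geqslant2^P$ and $N\geqslant12r+4$. Define the positive integers
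\begin{equation*}
b=\big\lfloor\min\{X,Y^{1/P}\}\big\rfloor,\qquad a=\big\lfloor\min\{X,Yb^{-P/2}\}\big\rfloor,
\end{equation*}
and let $V=a^4b^{2P}$. Then $b^{2P}\leqslant Y^2$ and $\sqrt V\leqslant Y^2$, while
\begin{equation}
\label{eq:V}
V^{1/4}\geqslant c\min\{X^{1+P/2},XY^{1/2},Y\}\geqslant c\,\kappa^d\,\Gamma(k,N).
\end{equation}

\emph{Step 2: the image.} Let $a_1=\dots=a_P=b$ and $a_{d-1}=a_d=a$. Consider the box $\Pi_0=\prod_{j=1}^d\{0,\dots,a_j^2-1\}$, which has $V$ points, and put
\begin{equation*}
\Pi_j=\{p\in\Pi_0:p_1=\dots=p_j=0\},\qquad\mu_j=a_1\cdots a_j,
\end{equation*}
with $\mu_0=1$. To each $p\in\Pi_0$ we assign a group $\cG_p$ of $\mu_j$ marked pixels, where $j$ is the largest index with $p\in\Pi_j$. These pixels have the patch $(p_1,\dots,p_P)$ and lie in the square
\begin{equation*}
\tfrac N4(p_{d-1},p_d)+[0,\tfrac N4)^2.
\end{equation*}
Let $\cB$ be the union of these groups. Thus $|\cB|\geqslant V$. The group $\cG_0$ at the origin is the largest, with $\sqrt V$ pixels.

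The reservoir $\cA$ is one more group of $\sqrt V$ pixels, placed in the same square as $\cG_0$. Its patch is $(-\sqrt{2\log(1/\theta)},0,\dots,0)$, where $\theta\in(0,1)$ is chosen in Step~4.

Each square receives at most $Pb^{2P}+2\sqrt V\leqslant(P+2)\kappa^2N^2$ pixels. It contains at least $\lfloor N/(12r+4)\rfloor^2$ points of $(3r+1)\ZZ^2$. So the pixels can be given distinct positions if $\kappa$ is small. Whatever the placement, the kernel has the following properties.
\begin{enumerate}[(i)]
\item $K_{ij}\geqslant1/8$ within a group, and between $\cG_p$ and $\cG_{p'}$ if $p$ and $p'$ are lattice neighbors.
\item $K_{ij}\leqslant Ce^{-\norm{p-p'}_2}$ between $\cG_p$ and $\cG_{p'}$.
\item $K_{ij}\geqslant\theta/4$ between $\cA$ and $\cG_0$, and $K_{ij}\leqslant C\theta e^{-\norm{p}_2}$ between $\cA$ and $\cG_p$.
\end{enumerate}
Indeed, the hat factor is at least $1/4$ between equal or adjacent squares, and it vanishes if their indices differ by five or more in a coordinate. The upper bound in (iii) uses $p_1\geqslant0$.

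\emph{Step 3: a Poincar\'e inequality.} This is a path argument in the manner of \cite{diaconis}. Let
\begin{equation*}
\cE(w)=\inner{w}{\bL w}_{\D}=\tfrac12\sum_{i,j}K_{ij}(w_i-w_j)^2.
\end{equation*}
Write $\bar w_p$ and $\bar w_{\cA}$ for the root mean squares of $w$ over $\cG_p$ and $\cA$. We claim that
\begin{equation}
\label{eq:poincare}
\norm{w}_{\D}^2\leqslant C\big(V\bar w_0^2+V\bar w_{\cA}^2+\kappa k\,\cE(w)\big).
\end{equation}

Let $n_i$ be the size of the group of pixel $i$. By (ii) and (iii), $\sum_{j:\,n_j\leqslant n_i}K_{ij}\leqslant Cn_i$. In the sum $\norm{w}_{\D}^2=\sum_{i,j}K_{ij}w_i^2$, use $w_i^2\leqslant2w_j^2+2(w_i-w_j)^2$ whenever $n_j>n_i$. This gives
\begin{align}
\norm{w}_{\D}^2&\leqslant C\sum_in_iw_i^2+2\cE(w)\notag\\
&\leqslant C\Big(V\bar w_{\cA}^2+\sum_{j=0}^dS_j\Big)+2\cE(w),\label{eq:levels}
\end{align}
where $S_j=\mu_j^2\sum_{p\in\Pi_j}\bar w_p^2$. By Minkowski's inequality on $\cG_p\times\cG_{p'}$,
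\begin{equation}
\label{eq:mink}
|\cG_p||\cG_{p'}|(\bar w_p-\bar w_{p'})^2\leqslant\sum_{i\in\cG_p,\,l\in\cG_{p'}}(w_i-w_l)^2.
\end{equation}
The set $\Pi_{j-1}$ is a disjoint union of segments in direction $j$, each with $a_j^2$ points and with one end in $\Pi_j$. On the segment with end $o$, Cauchy--Schwarz gives
\begin{equation*}
\sum_p\bar w_p^2\leqslant2a_j^2\bar w_o^2+2a_j^4\sum_{p\sim p'}(\bar w_p-\bar w_{p'})^2,
\end{equation*}
where the last sum is over the edges of the segment. Multiply by $\mu_{j-1}^2$ and sum over the segments. Every group indexed by $\Pi_{j-1}$ has at least $\mu_{j-1}$ pixels, and $a_j^4\leqslant\kappa k$. So \eqref{eq:mink} and (i) yield
\begin{equation*}
S_{j-1}\leqslant2S_j+16\kappa k\,\cE(w).
\end{equation*}
Since $S_d=V\bar w_0^2$ and $\kappa k\geqslant1$, iterating this in \eqref{eq:levels} proves \eqref{eq:poincare}.

\emph{Step 4: one slow mode.} Let $0=\gamma_1\leqslant\gamma_2\leqslant\gamma_3\leqslant\dots\leqslant1$ be the eigenvalues of $\bL$, with a $\D$-orthonormal eigenbasis whose first member is constant. If $w$ sums to zero over $\cG_0$, then (i) gives
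\begin{equation*}
V\bar w_0^2=\tfrac12\sum_{i,j\in\cG_0}(w_i-w_j)^2\leqslant8\cE(w).
\end{equation*}
The same holds for $\cA$. For every $w$, the analogue of \eqref{eq:mink} and (iii) give $V(\bar w_{\cA}-\bar w_0)^2\leqslant4\cE(w)/\theta$. Apply \eqref{eq:poincare} on the subspace where both sums vanish, and then on the subspace where the sum over $\cG_0$ vanishes. By the Courant--Fischer theorem,
\begin{equation}
\label{eq:gaps}
\gamma_3\geqslant\frac{c}{\kappa k},\qquad\gamma_2\geqslant\frac{c}{k+1/\theta}.
\end{equation}

Taking $w=\one$ in \eqref{eq:poincare} gives $\norm{\one}_{\D}^2\leqslant CV$, while $\norm{\one_{\cA}}_{\D}^2\geqslant V/8$ by (i). Hence $\alpha:=\norm{\one_{\cA}}_{\D}^2/\norm{\one}_{\D}^2\geqslant c$. The vector $\psi=\one_{\cA}-\alpha\one$ is $\D$-orthogonal to $\one$ and equals $-\alpha$ on $\cB$. From $|\cB|\geqslant V$ and (iii),
\begin{equation*}
\norm{\psi}_{\D}^2\geqslant\alpha^2V,\qquad\cE(\psi)=\sum_{i\in\cA,\,j\in\cB}K_{ij}\leqslant C\theta V.
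\end{equation*}
So $\gamma_2\leqslant C\theta$. We choose $\theta=c/k$, with $c$ so small that $\gamma_2\leqslant1/(2k)$. By \eqref{eq:gaps},
\begin{equation}
\label{eq:gamma2}
c/k\leqslant\gamma_2\leqslant1/(2k).
\end{equation}
Let $\psi'$ be the component of $\psi$ that is $\D$-orthogonal to the first two eigenvectors. Then $\norm{\psi'}_{\D}^2\leqslant\cE(\psi)/\gamma_3\leqslant C\kappa V$.

Let $h$ be a polynomial that maps $[0,1]$ into itself, with $h(0)=0$. Then
\begin{equation*}
h(\bL)\one_{\cA}=h(\bL)\psi=h(\gamma_2)\psi+\big(h(\bL)-h(\gamma_2)\I\big)\psi'.
\end{equation*}
The last term has $\D$-norm, and hence Euclidean norm, at most $\norm{\psi'}_{\D}$. Restricting to $\cB$, we obtain
\begin{equation}
\label{eq:final}
\norm{\one_{\cB}\,h(\bL)\one_{\cA}}_2\geqslant\big(\alpha h(\gamma_2)-C\sqrt\kappa\big)\sqrt V.
\end{equation}
Apply this with $h(t)=1-(1-t)^k$ and with $h(t)=kt(1-t)^k$. On $\cB$, the vector $h(\bL)\one_{\cA}$ equals $-\W^k\one_{\cA}$ in the first case and $k\W^k\bL\one_{\cA}$ in the second. In both cases, $h(\gamma_2)\geqslant c$ by \eqref{eq:gamma2}.

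Now fix $\kappa$ so small that the placement in Step~2 is possible and the right side of \eqref{eq:final} is at least $c\sqrt V$. Since $\norm{\one_{\cA}}_2=V^{1/4}$, the bound \eqref{eq:goal} follows from \eqref{eq:V}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:threshold}}

We have
\begin{equation*}
\Gamma(k,N)/k=\min\{k^{(P-6)/8},\ k^{-3/4}N^{1/2},\ N/k\}.
\end{equation*}
Letting $N\to\infty$ gives (a). If $P\geqslant7$, the first term increases with $k$ and the second decreases. They meet at $k=N^{4/P}$, where both equal $N^{1/2-3/P}$ and the third is no smaller. Rounding $k$ gives (b). For $P\leqslant5$, part (c) follows from (a). For $P\geqslant6$, all three terms are at least one at $k=\lfloor N^{2/3}\rfloor$. So $k_\varepsilon(N)>\lfloor N^{2/3}\rfloor$ for large $N$, provided $\varepsilon$ is below the constant $c$ of Theorem~\ref{thm:lower}. Conversely, $\mathsf{R}(k,N)\leqslant Ck^{-3/4}N^{1/2}\leqslant\varepsilon$ once $k\geqslant(C/\varepsilon)^{4/3}N^{2/3}$. \hfill$\blacksquare$

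\subsection{Proof of Proposition~\ref{prop:nonsep}}

Apply Lemma~\ref{lem:stamp} with all prescribed patches equal to zero. Mark a set $\cA$ of at least $cN^2$ pixels in $[0,N/4)^2$, and one more pixel $j$ outside all of their windows. Let $x=\one_{\cA}/\norm{\one_{\cA}}_{\D}$ and $y=\one_{\{j\}}/\norm{\one_{\{j\}}}_{\D}$, and put
\begin{equation*}
w=\frac{x+y}{\sqrt2},\qquad f(v)=\frac{\rho}{4k}\inner{w}{v}_{\D}^2.
\end{equation*}
Then $f$ is convex and $\rho$-smooth for $\inner{\cdot}{\cdot}_{\D}$, and $v^*=0$ is a fixed point. In the limit $\lambda\to\infty$, the denoiser fixes $x$ and $y$, and $D_j=1$. Also, $\norm{x}_2\leqslant C/N$, since $D_i\geqslant|\cA|/4$ on $\cA$. Starting from $v_0=x$, we find in this limit that
\begin{equation*}
v_{k+1}-v_k=-\frac1{4k}\Big(1-\frac1{2k}\Big)^k(x+y).
\end{equation*}
Entry $j$ of this vector has absolute value at least $1/(8k)$. By continuity, the claim holds for large finite $\lambda$. \hfill$\blacksquare$

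\end{document}
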